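\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defi}{Definition}[section]
\newtheorem{lemm}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Limits of the Best-Guess Reduction\\ beyond Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao's Best-Guess reduction names one candidate buyer for each of $k$ items, using only the bids on that item, and then treats the $n$ bidders separately. For additive bidders and independent items, mechanisms of this \emph{item-by-item} form earn a constant fraction of the optimal revenue. We show that this fails for two standard generalizations of additive valuations, whatever candidate rule and $1$-bidder mechanisms are used. Let $\Lambda=\log k/\log\log k$. First, if bidders are additive subject to public downward-closed constraints, the loss can be $\Omega(\Lambda^3)$ with all $nk$ values independent, and $\Omega(\Lambda^2)$ with all values iid on $\{0,1\}$. Second, for independent items and arbitrarily correlated bidders, the bound $\Lambda^2$ is tight when values lie in $\{0,1\}$, and the bound $\Lambda^3$ is tight up to a factor $O(\log\log k)$ when each value is either zero or a known number. Third, if each bidder has a partition matroid constraint whose parts are private, the loss can be arbitrarily close to $n$, even with iid item types. Selling to a single bidder already achieves that ratio.
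\end{abstract}

\newpage

\section{Introduction}

A seller has $k$ items and faces $n$ bidders whose private values come from a known distribution. She wants an incentive compatible mechanism with high expected revenue. The problem is hard even for one bidder, and with several bidders she must also keep their purchases disjoint.

Yao \cite{Yao} separated these two difficulties for additive bidders. His \emph{Best-Guess} reduction reserves each item for its highest bidder, and then runs a $1$-bidder mechanism with each bidder on the items reserved for him. When the items are independent, the better of this reduction and the 2nd-price auction earns at least $1/9$ of the optimal dominant-strategy revenue. Constant approximations were later found for independent non-additive bidders \cite{CM,CZ}, but by another method, in which bidders arrive in sequence and choose among the unsold items. This leaves some questions about the reduction itself. Could it handle such bidders if ``highest bidder'' were replaced by a better rule, tailored to the distribution? If not, how much does it lose, and is the loss caused by lack of information or by incentives?

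In this paper we study all mechanisms in which the only possible buyer of an item is determined by the bids on that item. We call them \emph{item-by-item} mechanisms, and we write $\Lambda=\log k/\log\log k$. First, for bidders who are additive subject to public downward-closed constraints, we construct instances with independent values on which every item-by-item mechanism loses a factor $\Omega(\Lambda^3)$ against posted prices. With iid values in $\{0,1\}$ the factor is $\Omega(\Lambda^2)$. These bounds make no use of incentive compatibility. Second, we show that both exponents are right. For independent items and arbitrarily correlated bidders, a deterministic item-by-item mechanism loses $O(\Lambda^2)$ if the values lie in $\{0,1\}$, and $O(\Lambda^3\log\log k)$ if each value is zero or a known number, as in our instances. Third, if a bidder privately knows which items are substitutes for him, incentives alone can force a loss arbitrarily close to $n$.

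{\it Related Work:} For one item, Best-Guess is essentially the lookahead auction of Ronen \cite{Ronen}. For additive bidders, later work improved the approximation constants, both for several independent bidders \cite{CDW} and for one bidder (see \cite{GH}); the mechanisms of \cite{CDW} are again item-by-item. Beyond additivity, constant approximations under item independence are known for one subadditive bidder \cite{RW}, for independent bidders with matroid constraints \cite{CM}, and for independent constrained-additive or XOS bidders \cite{CZ}. The closest lower bound we know is that of Chawla et al.\ \cite{Chawla}. They show a gap of $\Omega(\sqrt{\log k})$ between sequential item pricing and its ex ante relaxation, for XOS bidders and without item independence. We know of no earlier bounds for item-by-item mechanisms with non-additive bidders. The notion resembles that of task-independent mechanisms in scheduling \cite{CKV}.

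Several of our tools are borrowed. Hiding a fully valued feasible set among many is the idea of the $\Omega(\log k/\log\log k)$ bound for online selection in \cite{BIK}. We link the levels of our construction by a random list-recoverable code (see \cite{GI}). The upper bound uses the pinning method \cite{Mon,RT}, together with the planting and entropy arguments from proofs of the spread lemma \cite{MNSZ,Rao,Tao}.

\section{Preliminaries}

\subsection{Basic Concepts}

The value matrix $x=(x_i^j)\in[0,\infty)^{nk}$ is drawn from a distribution $\F$. Row $x_i$ belongs to bidder $i$, and column $x^j$ lists the values of item $j$. The \emph{items are independent} if the columns are independent; the entries of a column may be correlated. We call $\F$ \emph{two-point} if there are numbers $w_i^j$ such that always $x_i^j\in\{0,w_i^j\}$.

Except in Theorem 3, bidders are \emph{constrained-additive}. Bidder $i$ has a publicly known family $\C_i$ of \emph{feasible} sets of items, closed under taking subsets, and his value for a set $S$ is
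\[
v_i(x_i,S)=\max\Big\{\sum_{j\in T}x_i^j \;:\; T\subseteq S,\ T\in\C_i\Big\}.
\]
We regard these families as part of the instance $\F$.

A mechanism maps bids to disjoint, possibly random, sets of items and to payments. It is \emph{DSIC} if truthful bidding maximizes each bidder's expected value minus payment for all bids of the others, and \emph{DSIR} if this utility is nonnegative. It is \emph{BIC}, respectively \emph{BIR}, if the same holds on average over the others' truthful bids. Let $REV(\F)$ be the supremum of the expected revenue over DSIR-DSIC mechanisms, and $DREV(\F)$ the supremum over deterministic ones. Let $W(\F)$ be the expectation of $\max\sum_i v_i(x_i,S_i)$ over disjoint sets $S_1,\dots,S_n$. No BIR mechanism earns more than $W(\F)$.

Our benchmarks are \emph{sequential posted prices}: each item has a fixed price, and bidders $1,\dots,n$ in turn buy a favorite set of unsold items. This mechanism is deterministic and DSIR-DSIC.

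\subsection{Item-by-Item Mechanisms}

\begin{defi}
A \textbf{candidate rule} is a list $a=(a^1,\dots,a^k)$, where $a^j$ maps the bids $x^j$ on item $j$ to a bidder. A mechanism is \textbf{item-by-item} if it draws a candidate rule independently of the bids, and never gives item $j$ to a bidder other than $a^j(x^j)$. Let
\[
IW(\F)=\sup_a\ \E\sum_{i=1}^n v_i\big(x_i,\{j: a^j(x^j)=i\}\big).
\]
\end{defi}

The rule may depend on $\F$ and on the constraints, and its $k$ components may share random coins. Payments, and the decision whether a candidate actually gets his item, may depend on all the bids. Best-Guess, Deterministic Best-Guess and 2nd-Price Bundling \cite{Yao} are item-by-item, and so is selling the items separately.

\begin{lemm}\label{basic}
(a) A BIR item-by-item mechanism earns at most $IW(\F)$.\\
(b) If $\F$ is two-point, a deterministic DSIR-DSIC item-by-item mechanism earns $IW(\F)$.
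\end{lemm}
\noindent\textbf{Proof.} Part (a) holds because expected revenue is at most expected welfare.

For (b), take a rule $a$ attaining $IW(\F)$. For any bids put $y_i^j=x_i^j-w_i^j$. If some $y_i^j$ is positive, redefine $a^j(x^j)$ to be a bidder maximizing $y_i^j$. This changes nothing on the support of $\F$. Offer item $j$ to bidder $i$ at the price
\[
\beta_i^j=w_i^j+\max\big(\{0\}\cup\{y_{i'}^j: i'\ne i\}\big),
\]
which does not depend on his bid. If $i$ is not the candidate for $j$, then $x_i^j\le\beta_i^j$. So some favorite set of bidder $i$ consists of items for which he is the candidate. Among such favorite sets, sell him one of largest price. This is DSIR-DSIC. On the support $\beta_i^j=w_i^j$, and each bidder pays his full value for the items for which he is the candidate. \qed

\section{Main Results}

We begin with the lower bounds for public constraints. Constants in the $O$ and $\Omega$ notation are universal.

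\begin{theo}
For all large $k$ there are two-point instances with $k$ items, $n\le k$ constrained-additive bidders, and all $nk$ values independent, such that:\\
(a) in one of them, all values are iid on $\{0,1\}$ and $DREV(\F)\ge\Omega(\Lambda^2)\,IW(\F)>0$;\\
(b) in another, $DREV(\F)\ge\Omega(\Lambda^3)\,IW(\F)>0$.\\
In both cases sequential posted prices attain the bound.
\end{theo}

By Lemma \ref{basic}(a), every BIR item-by-item mechanism loses these factors. Part (a) has the distributional assumptions under which 2nd-Price Bundling is a constant approximation for additive bidders \cite[Theorem 5]{Yao}. The next theorem shows that a suitable candidate rule never loses much more.

\begin{theo}
Suppose that the bidders are constrained-additive, the items are independent, and $\F$ has finite support. Then, for $k\ge16$:\\
(a) $W(\F)\le O(\Lambda^2)\,IW(\F)$ if all values lie in $\{0,1\}$;\\
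(b) $W(\F)\le O(\Lambda^2\log k)\,IW(\F)=O(\Lambda^3\log\log k)\,IW(\F)$ in general.
\end{theo}

Together with Lemma \ref{basic}, the two theorems give the following.

\medskip
\noindent\textbf{Corollary.} For constrained-additive bidders and $k$ independent items, consider the worst-case ratio of $REV(\F)$ to the best revenue of a DSIR-DSIC item-by-item mechanism. Over instances with values in $\{0,1\}$ it is $\Theta(\Lambda^2)$. Over two-point instances it lies between $\Omega(\Lambda^3)$ and $O(\Lambda^3\log\log k)$.
\medskip

\emph{Remark:} If $\F$ is not two-point, Theorem 2(b) is a statement about welfare only, and we do not prove a matching revenue guarantee.

Finally, we let the constraint be private. For each item a bidder now has an \emph{item type}, consisting of a value and a mark saying whether the item is a substitute. His value for a set is the sum of the values of its unmarked items, plus the largest value of a marked item. This is the weighted rank function of a partition matroid with private parts, so it is submodular. A candidate rule for item $j$ sees the $n$ reported types of item $j$.

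\begin{theo}
For every $n\ge2$ and $\epsilon\in(0,1)$ there is an instance with $n$ such bidders, and with all item types iid on four points, in which every BIR-BIC item-by-item mechanism earns at most $DREV(\F)/(n-\epsilon)$, and $DREV(\F)>0$.
\end{theo}

The factor $n$ is the worst possible. Given any mechanism, keep the bidder with the largest expected payment and cancel the allocations and payments of the others. The result is item-by-item and retains a $1/n$ share of the revenue.

Theorems 1--3 are proved in Sections 4--6. Two routine existence proofs are deferred to the Appendix.

\section{Theorem 1: The Cost of Choosing Candidates Separately}

Let $m$ be a large integer, and set
\[
b=\binom m2,\qquad D=m^{36},\qquad N=m^{200m}.
\]
Items will be edges of a graph, and a bidder will want the $b$ edges of a clique. A candidate rule will rarely give him two edges of one clique, which yields a factor of order $m^2$. We then stack $m$ levels of such graphs so that a candidate rule can profit from essentially one level only.

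\subsection{One Graph}

Call a graph \emph{sparse} if every vertex set $U$ spans at most $m^2|U|+|U|^2/D$ edges. A disjoint union of sparse graphs is sparse.

\begin{lemm}\label{host}
There is a sparse graph $G$ on $N$ vertices with the following property. If each edge is kept independently with probability $1/D$, then the kept edges contain an $m$-clique with probability at least $1-N^{-3}$.
\end{lemm}
\noindent\textbf{Proof.} See Note 1 of the Appendix. \qed

\begin{lemm}\label{one}
Let $V$ contain each edge $e$ of a sparse graph independently with probability $\rho_e\le1/D$, where $\sum_e\rho_e\le m^5$. The probability that some clique of the graph contains two edges of $V$ is at most $m^{-3}$.
\end{lemm}
\noindent\textbf{Proof.} Put $d_u=\sum_{e\ni u}\rho_e$, so that $\sum_ud_u\le2m^5$. Call a vertex $u$ \emph{light} if $d_u\le m^{-11}$. At most $2m^{16}$ vertices are not light. Hence $V$ contains an edge with no light endpoint with probability at most $2m^{32}/D=2m^{-4}$.

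Suppose $V$ has no such edge, and two distinct edges of $V$ lie in one clique. Choose a light endpoint of each, say $u$ and $u'$. Either $u=u'$, or $uu'$ is an edge of the graph. The first case has probability at most $\sum_{u\text{ light}}d_u^2\le2m^{-6}$. The second has probability at most $\Sigma=\sum d_ud_{u'}$, where the sum is over edges with two light endpoints.

To bound $\Sigma$, let $U$ contain each light vertex $u$ independently with probability $m^{11}d_u$. Then $\E|U|\le2m^{16}$ and $\E|U|^2\le4m^{32}+2m^{16}\le D$. The expected number of edges spanned by $U$ is $m^{22}\Sigma$, so sparsity gives
\[
m^{22}\,\Sigma\le m^2\,\E|U|+\E|U|^2/D\le3m^{18}.
\]
The three probabilities add up to at most $7m^{-4}\le m^{-3}$. \qed

\subsection{The Instance}

Let $d=1$ for part (a) and $d=m$ for part (b). There are $d$ \emph{levels} $c=0,\dots,d-1$, and level $c$ has $M_c=m^{3c}$ \emph{slots}. Each slot has its own $R=N\,|E(G)|$ items. An item of level $c$ has \emph{weight} $1/M_c$. Each value $x_i^j$ independently equals the weight of $j$ with probability $1/D$, and is $0$ otherwise. For $d=1$ the values are iid on $\{0,1\}$. There are $n=\lfloor R/(2b)\rfloor$ bidders, so
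\begin{equation}\label{size}
2bn\le R\le4bn.
\end{equation}

For each slot, each bidder has a public \emph{labeling}: a bijection between the items of the slot and the edges of $N$ disjoint copies of $G$, numbered $1,\dots,N$. The labelings will be chosen in Lemma \ref{posted}.

A \emph{history} for level $c$ assigns an $m$-clique of $G$ to every slot of levels $0,\dots,c-1$. We use a map $f_c$ that assigns to each such history $h$, and each slot $\sigma$ of level $c$, a copy number $f_c(h,\sigma)\in\{1,\dots,N\}$. Let $B$ be a set of pairs (slot of level $c$, copy number). We say that $h$ \emph{matches} $B$ if $(\sigma,f_c(h,\sigma))\in B$ for more than $M_c/m$ slots $\sigma$.

\begin{lemm}\label{code}
The map $f_c$ can be chosen so that every $B$ with $|B|\le m^9M_c$ is matched by fewer than $m^{11}$ histories.
\end{lemm}
\noindent\textbf{Proof.} See Note 2 of the Appendix. \qed

\medskip
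Fix such maps. A \emph{full set} of bidder $i$ is obtained as follows. Assign an $m$-clique of $G$ to every slot, and let $h_c$ be the resulting history for level $c$. In each slot $\sigma$ of level $c$, take the $b$ items that form the assigned clique in copy number $f_c(h_c,\sigma)$, under the labeling of bidder $i$. The family $\C_i$ consists of all subsets of full sets.

Every full set has weight $db$. Its part in levels $0,\dots,c-1$ is determined by $h_c$, and we denote this part by $Q_i(h_c)$.

\begin{lemm}\label{posted}
For some choice of labelings, sequential posted prices earn at least $ndb/5$.
\end{lemm}
\noindent\textbf{Proof.} Choose all labelings independently and uniformly, and price each item at half its weight. A bidder then buys a feasible set of largest weight among the unsold items that he values, and pays half of that weight. He buys at most $b$ items in a slot. By Eq.~\ref{size}, at most half of each slot is ever sold.

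Fix a bidder $i$. There are at most $N^2$ pairs (slot, copy number). By Lemma \ref{host}, with probability at least $1-1/N$ each of these copies contains an $m$-clique all of whose edges he values. In that case, going through the levels in order, we find a full set all of whose items he values. Make this choice as a function of which \emph{edges} he values. Values are iid within a slot, so this information is independent of his labelings. Both are independent of the earlier sales. Each chosen edge is therefore a uniformly random item of its slot, and it is unsold with probability at least $1/2$.

His expected payment is thus at least $(1-1/N)\,db/4\ge db/5$. Sum over $i$, and fix labelings that do at least as well as the average. \qed

\subsection{Bounding Every Candidate Rule}

\begin{lemm}\label{six}
For every choice of labelings, $IW(\F)\le6n$.
\end{lemm}
\noindent\textbf{Proof.} Fix a candidate rule. Say that bidder $i$ \emph{holds} item $j$ if $a^j(x^j)=i$ and $x_i^j>0$. For fixed $i$ these events are independent across items, and each has probability at most $1/D$. The value of bidder $i$ is the largest weight of held items in one of his full sets.

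Call a slot \emph{rich} for $i$ if the expected number of its items held by $i$ exceeds $m^5$. An item has at most one holder, so a slot is rich for at most $R/m^5$ bidders. A full set has $b$ items in each slot. Summed over all bidders, rich slots therefore contribute at most
\[
db\cdot R/m^5\le4db^2n/m^5\le n.
\]

Now fix $i$, and regard the items in his rich slots as not held. It suffices to show that his expected value is at most $5$. Let $B_c$ be the set of pairs (slot of level $c$, copy number) in which he holds an item. We set aside three sources of value.

\smallskip
\noindent\textbf{Large sets $B_c$.} We have $\E|B_c|\le m^5M_c$. By Markov's inequality, the probability that $|B_c|>m^9M_c$ for some $c$ is at most $d\,m^{-4}\le m^{-3}$. His value never exceeds $db\le m^3$, so this event contributes at most $1$.

\smallskip
\noindent\textbf{Crowded slots.} Call a slot \emph{crowded} if he holds two items of one clique in it. Let $Z$ be the sum of $b/M_c$ over all crowded slots, where $c$ is the level of the slot. Lemma \ref{one}, applied to the union of the $N$ copies of $G$, gives $\E Z\le db\,m^{-3}\le1$.

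\smallskip
\noindent\textbf{Matching histories.} Let $Y$ be the total weight of held items in $Q_i(h)$, summed over all levels $c$ with $|B_c|\le m^9M_c$ and all histories $h$ that match $B_c$. The set $B_c$ depends only on the columns of level $c$, and $Q_i(h)$ lies in earlier levels. Given $B_c$, each item of $Q_i(h)$ is thus still held with probability at most $1/D$. By Lemma \ref{code}, $\E Y\le d\cdot m^{11}\cdot db/D\le1$.

\smallskip
Assume now that no $B_c$ is large, and take any full set $Q$. Call a slot \emph{occupied} if $Q$ has a held item in it. Let $c^*$ be the last level with more than $M_{c^*}/m$ occupied slots, if there is one. The history of $Q$ for level $c^*$ matches $B_{c^*}$, so the levels before $c^*$ contribute at most $Y$. In the other levels, crowded slots contribute at most $Z$, and every other occupied slot contributes one item. These single items weigh at most $1$ in level $c^*$, and at most $1/m$ in each later level. If $c^*$ does not exist, they weigh at most $1/m$ in every level.

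So the held items of $Q$ weigh at most $Y+Z+2$. The expected value of bidder $i$ is at most $1+\E Y+\E Z+2\le5$. \qed

\medskip
Lemmas \ref{posted} and \ref{six} give $DREV(\F)\ge(db/30)\,IW(\F)$. The instance has at most $N^4=m^{800m}$ items, and fewer bidders than items. Given $k$, take the largest $m$ with $m^{800m}\le k$, so that $m=\Theta(\Lambda)$. Pad the instance with items that lie in no feasible set and have the value distribution of level $0$. The factor $db/30$ is $\Omega(\Lambda^2)$ for $d=1$ and $\Omega(\Lambda^3)$ for $d=m$. This proves Theorem 1. \qed

\section{Proof of Theorem 2}

A first attempt is to let each bidder request each item independently, with the probability that he gets it in the optimal allocation. This fails badly if his optimal set is a random one of $\sqrt k$ disjoint blocks of size $\sqrt k$. We will coordinate his requests by revealing a small part of his optimal set in an independent sample. Revealing too little leaves the rest of the set correlated. Revealing too much steers the requests toward items that are valuable in the sample only. Each of these two constraints costs a factor $\Lambda$.

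By adding items of value zero, we may assume that $k$ exceeds any fixed constant. Put
\[
L=\ln(ek),\qquad r=\lceil 8L/\ln L\rceil=\Theta(\Lambda).
\]
Entropy $H$ and mutual information $I$ use natural logarithms. For a random set $T$, let $T_j$ be the indicator of $j\in T$. Given a family $\C$ closed under subsets, let $\rk(V)$ be the largest size of a member of $\C$ contained in $V$.

\subsection{Feasible Subsets of a Product Set}

\begin{lemm}\label{plant}
Let $T$ be a random member of $\C$. Put $\pi_j=\Pr\{j\in T\}$ and $K=\sum_jH(T_j)-H(T)$. Let $V$ contain each item $j$ independently with probability $\rho_j$, where $\rho_j>0$ whenever $\pi_j>0$. Then for every $A\ge1$,
\[
\sum_j\pi_j\ln\frac{\rho_j}{\pi_j}-K\ \le\ 2\ln A\cdot\E\rk(V)+\frac1A\sum_j(\pi_j+\rho_j).
\]
\end{lemm}
\noindent\textbf{Proof.} Take $V$ independent of $T$, and put $U=T\cup V$. We bound $H(T|U)$ from both sides. Given $T$, the indicators $U_j$ are independent, and the law of $U_j$ depends only on $T_j$. Using $H(U)\le\sum_jH(U_j)$, we get
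\[
H(T|U)=H(T)+\sum_jH(U_j|T_j)-H(U)\ \ge\ \sum_jH(T_j|U_j)-K.
\]
The outcome $T_j=1$ alone contributes $\pi_j\ln(\Pr\{j\in U\}/\pi_j)\ge\pi_j\ln(\rho_j/\pi_j)$ to $H(T_j|U_j)$. So $H(T|U)$ is at least the left side of the lemma.

Let $\alpha_j=\Pr\{j\in T\mid U\}$ and $\gamma_j=\min\{\alpha_j,1-\alpha_j\}$. Both vanish for $j\notin U$. A bit with mean $\gamma$ has entropy at most $\gamma\ln(e/\gamma)\le\gamma\ln A+1/A$. Hence
\begin{equation}\label{upper}
H(T|U)\le\ln A\cdot\E\sum_j\gamma_j+\frac{\E|U|}{A}.
\end{equation}
Given $U$, draw $T'$ independently from the conditional law of $T$. Then $T'\in\C$ and $T'\subseteq U$, so $T'\setminus T$ is a feasible subset of $V$. Therefore
\[
\E\rk(V)\ge\E|T'\setminus T|=\E\sum_j\alpha_j(1-\alpha_j)\ge\frac12\,\E\sum_j\gamma_j.
\]
Substitute this and $\E|U|\le\sum_j(\pi_j+\rho_j)$ into Eq.~\ref{upper}. \qed

\subsection{Requests of One Bidder}

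\begin{defi}
Let $S=S(x)$ be a set of items depending on $x$. A \textbf{request scheme} for $S$ consists of a random seed $\theta$, independent of $x$, and numbers $\kappa_\theta^j(z)\in[0,1]$ such that
\begin{equation}\label{budget}
\E_\theta\,\kappa_\theta^j(z)\le\Pr\{j\in S\mid x^j=z\}
\end{equation}
for every $j$ and every possible column $z$. Given $\theta$ and $x$, the \textbf{requested set} $V$ contains each item $j$ independently with probability $\kappa_\theta^j(x^j)$.
\end{defi}

\begin{lemm}\label{request}
Suppose that the items are independent, $\F$ has finite support, and always $S(x)\in\C$. Then some request scheme for $S$ has $\E\rk(V)\ge\E|S|/(8r^2)$.
\end{lemm}
\noindent\textbf{Proof.} Put $\mu=\E|S|$. If $\mu<1$, use no seed and take equality in Eq.~\ref{budget}. Each requested item is feasible by itself, so $\E\rk(V)\ge\Pr\{V\ne\emptyset\}\ge1-e^{-\mu}\ge\mu/2$. Assume $\mu\ge1$. By concavity of $y\ln(e/y)$,
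\begin{equation}\label{total}
\sum_jH(S_j)\le\mu\ln(ek/\mu)\le\mu L.
\end{equation}

\noindent\textbf{Step 1: the seed.} Give each item a uniform label in $\{1,\dots,r^2\}$, independently of $x$ and of the other items. Let $P_t$ be the set of items with label at most $t$, and define
\[
\Phi(t)=\sum_j\E\,H\big(S_j\mid (S_l)_{l\in P_t\setminus\{j\}}\big).
\]
Here the entropy is computed for fixed labels, and the expectation is over the labels. We have $\Phi\ge0$, and $\Phi(0)\le\mu L$ by Eq.~\ref{total}. So we can fix $t\in\{0,\dots,r-1\}$ with $\Phi(t)-\Phi(t+1)\le\mu L/r$. Put
\[
P=P_t,\qquad J=P_{t+1}\setminus P_t,\qquad \theta=(P,\,S\cap P),\qquad T=S\cap J.
\]
In this experiment $\theta$ is correlated with $x$, and we use the experiment to define
\[
p_j(z)=\Pr\{x^j=z\},\qquad g_j(z)=\Pr\{j\in S,\ x^j=z\mid\theta\},
\]
\[
\nu_j=\sum_zg_j(z),\qquad \rho_j=\sum_z\min\{g_j(z),p_j(z)\}.
\]
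The request scheme draws $\theta$ from its marginal law, independently of the actual values, and uses $\kappa_\theta^j(z)=\min\{1,g_j(z)/p_j(z)\}$. Then Eq.~\ref{budget} holds. Given $\theta$, the requested set contains the items independently with probabilities $\rho_j$, because the columns are independent.

We apply Lemma \ref{plant} for each $\theta$ to the conditional law of $T$, and then average. Given $P$, each item outside $P$ lies in $J$ independently with probability $\eta=1/(r^2-t)\le2/r^2$. Thus $\pi_j=\eta\nu_j$ for $j\notin P$, and $\pi_j=0$ for $j\in P$. Also
\begin{equation}\label{sizes}
\E\sum_j\pi_j=\mu/r^2,\qquad \E\sum_j\rho_j\le\E\sum_j\nu_j=\mu.
\end{equation}

\noindent\textbf{Step 2: the set $T$ is nearly a product set.} Given $\theta$, let $\tilde S$ contain the items independently with probabilities $\nu_j$, independently of $J$. Then $\tilde S\cap J$ has independent coordinates with means $\pi_j$, so $K$ is the Kullback--Leibler divergence of the law of $S\cap J$ from that of $\tilde S\cap J$. Revealing $J$ can only increase this divergence. For fixed labels, and averaged over $S\cap P$, the divergence is
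\[
\sum_{j\in J}H(S_j\mid S\cap P)-H(S\cap J\mid S\cap P).
\]
By the chain rule, and since conditioning reduces entropy, the last term is at least $\sum_{j\in J}H(S_j\mid(S_l)_{l\in P_{t+1}\setminus\{j\}})$. The event $j\in J$ has probability $1/r^2$ and is independent of the other labels. Hence
\begin{equation}\label{corr}
\E K\le\frac{\Phi(t)-\Phi(t+1)}{r^2}\le\frac{\mu L}{r^3}.
\end{equation}

\noindent\textbf{Step 3: $\rho_j$ is not much smaller than $\nu_j$.} Let $q_j(z)=\Pr\{x^j=z\mid\theta\}$, so that $q_j(z)\ge g_j(z)$. We omit the argument $z$. The log-sum inequality gives
\[
0\le\nu_j\ln\frac{\nu_j}{\rho_j}\le\sum_{z:\,g_j>p_j}g_j\ln\frac{g_j}{p_j}.
\]
The function $y\ln(y/p)-y+p$ is nonnegative, and it increases for $y\ge p$. Therefore
\[
\sum_zq_j\ln\frac{q_j}{p_j}=\sum_z\Big(q_j\ln\frac{q_j}{p_j}-q_j+p_j\Big)\ \ge\sum_{z:\,g_j>p_j}g_j\ln\frac{g_j}{p_j}-\nu_j.
\]
The expectation of the left side is $I(x^j;\theta)$. The columns are independent of each other and of $P$, so by Eq.~\ref{total},
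\[
\sum_jI(x^j;\theta)\le I(x;\theta)\le H(S\cap P\mid P)\le\frac{t}{r^2}\,\mu L\le\frac{\mu L}{r}.
\]
Combining the last three displays,
\begin{equation}\label{tilt}
\E\sum_j\nu_j\ln\frac{\nu_j}{\rho_j}\le\frac{\mu L}{r}+\mu.
\end{equation}

\noindent\textbf{Step 4: conclusion.} For $j\notin P$ we have $\pi_j\ln(\rho_j/\pi_j)=\pi_j\ln(1/\eta)-\eta\nu_j\ln(\nu_j/\rho_j)$. By Eqs.~\ref{sizes}--\ref{tilt},
\[
\E\Big(\sum_j\pi_j\ln\frac{\rho_j}{\pi_j}-K\Big)\ \ge\ \frac{\mu}{r^2}\Big(\ln\frac{r^2}{2}-2-\frac{3L}{r}\Big)\ \ge\ \frac{\mu\ln r}{r^2}.
\]
The last inequality holds for large $k$, because $r\ge\sqrt L$ gives $3L/r\le\frac38\ln L\le\frac34\ln r$. Lemma \ref{plant} with $A=r^3$ now yields
\[
\frac{\mu\ln r}{r^2}\le6\ln r\cdot\E\rk(V)+\frac{2\mu}{r^3}.
\]
For large $k$ the last term is at most a quarter of the left side. So $\E\rk(V)\ge\mu/(8r^2)$. \qed

\subsection{From Requests to a Candidate Rule}

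\begin{lemm}\label{resolve}
Let $S_1(x),\dots,S_n(x)$ be disjoint sets, and let $V_i$ be the requested set of a request scheme for $S_i$. Then $IW(\F)\ge\frac14\sum_i\E\,v_i(x_i,V_i)$.
\end{lemm}
\noindent\textbf{Proof.} Run the schemes with independent seeds and coins, and keep each request independently with probability $1/2$. The candidate for $j$ is the first bidder with a kept request for $j$, or bidder $1$ if there is none. Once the seeds and coins are fixed, this is a candidate rule.

Condition on $x$ and $V_i$, and take a feasible subset of $V_i$ of largest value. Let $j$ belong to it. By Eq.~\ref{budget} and disjointness, the expected number of kept requests for $j$ by other bidders is at most $1/2$. So $i$ becomes the candidate for $j$ with probability at least $1/4$. Subsets of feasible sets are feasible, so he retains at least a quarter of $v_i(x_i,V_i)$ in expectation. Sum over $i$, and fix the best seeds and coins. \qed

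\medskip
We now prove Theorem 2. Let $(S_i(x))$ be an optimal allocation in which each $S_i$ is feasible and has only items of positive value to $i$. Put $W_i=\E\sum_{j\in S_i}x_i^j$, so that $\sum_iW_i=W(\F)$.

For (a), apply Lemma \ref{request} to each $S_i$. By Eq.~\ref{budget}, bidder $i$ requests only items of value $1$. Lemma \ref{resolve} then gives $IW(\F)\ge W(\F)/(32r^2)$.

For (b), fix $i$. Let $\tau\ge0$ be the least number such that the expected number of items of $S_i$ with value above $\tau$ is at most $1$. If $\tau>0$, the expected number with value at least $\tau$ exceeds $1$, so these items contribute at least $\tau$ to $W_i$. The items with value at most $\tau/k$ contribute at most $\tau$. Hence, whether or not $\tau>0$, values above $\tau/k$ carry at least $W_i/2$. Cover them by the class $(\tau,\infty)$ and the $\lceil\log_2k\rceil$ classes $(\tau2^{-c-1},\tau2^{-c}]$, $c=0,1,\dots$. Let $S_i'$ be the part of $S_i$ in the class with the largest contribution $W_i'$. Then $W_i'\ge W_i/(2\lceil\log_2k\rceil+2)$.

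If this class is bounded, apply Lemma \ref{request} to $S_i'$. By Eq.~\ref{budget}, all requested items have values in the class, so $\E\,v_i(x_i,V_i)\ge W_i'/(16r^2)$. If the class is $(\tau,\infty)$, use no seed and put $\kappa^j(z)=\frac12\Pr\{j\in S_i'\mid x^j=z\}$. Then $\E|V_i|\le1/2$. By independence of the columns, a requested item is the only one with probability at least $1/2$, whatever its value. So $\E\,v_i(x_i,V_i)\ge W_i'/4$.

Lemma \ref{resolve}, applied to the sets $S_i'$, gives $W(\F)\le O(r^2\log k)\,IW(\F)$. This proves Theorem 2. \qed

\section{Private Constraints}

We prove Theorem 3 in this section. Yao's $\beta$-Exclusion Theorem \cite[Theorem 1]{Yao} lets the seller keep an additive bidder away from the items for which he is not the candidate. In the instance below a good candidate rule is easy to find, but the seller cannot enforce it.

Let $\delta>0$ be small in terms of $n$ and $\epsilon$, and let $k=\lceil\delta^{-3}\rceil$. The $nk$ item types are iid with the following law.

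\begin{center}
\begin{tabular}{lccc}
type & value & marked & probability\\ \hline
null & $0$ & no & $\delta^3$\\
red & $1$ & no & $\delta$\\
gold & $1/\delta$ & no & $\delta^3$\\
blue & $1/\delta+1$ & yes & $p=1-\delta-2\delta^3$
\end{tabular}
\end{center}

Post the price $1-\delta$ on every item. Each bidder buys all unsold items that are red for him, so every item that is red for somebody is sold. Hence
\begin{equation}\label{bench}
DREV(\F)\ge(1-\delta)\,k\,\big(1-(1-\delta)^n\big)=nk\delta\,(1-O(n\delta)).
\end{equation}

Now take any BIR-BIC item-by-item mechanism. Let $c_i^j$ be the probability that bidder $i$ is the candidate for item $j$ when he reports it blue and the others are truthful. This number does not depend on the rest of his report. Each item has one candidate, so
\begin{equation}\label{caps}
\sum_i p\,c_i^j\le1 .
\end{equation}

Fix $i$. For a vector $y$ of $k$ item types, let $q^j(y)$ be the probability that he gets item $j$ on reporting $y$. Let $s(y)$ be his expected payment, minus the expected payment of the all-null type. By BIR the subtracted amount is at most $0$, so $s(y)$ bounds his expected payment from above. The two BIC constraints between $y$ and the all-null type show that $s(y)$ lies between $0$ and the expected value that type $y$ receives. If $y$ has red set $R$ and $g$ gold items, this gives
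\begin{equation}\label{value}
0\le s(y)\le\sum_{j\in R}q^j(y)+\frac{g+1}{\delta}+1.
\end{equation}

\begin{lemm}\label{red}
If $y$ has red set $R$, then $\sum_{j\in R}q^j(y)\le\sum_{j\in R}c_i^j+\delta\,s(y)$.
\end{lemm}
\noindent\textbf{Proof.} Let $y'$ be gold on $R$ and null elsewhere. Type $y'$ does not gain by reporting $y$, so
\[
\frac1\delta\sum_{j\in R}q^j(y')-s(y')\ \ge\ \frac1\delta\sum_{j\in R}q^j(y)-s(y).
\]
Since $s(y')\ge0$, it remains to show that $q^j(y')\le c_i^j$ for $j\in R$. Let $y''$ be $y'$ with item $j$ changed to blue. This type has only one marked item. So $y'$ and $y''$ are both additive, and they differ only in that $y''$ values item $j$ higher by $1$. Adding the two BIC constraints between them gives $q^j(y')\le q^j(y'')$. Finally $q^j(y'')\le c_i^j$, because only the candidate can get the item. \qed

\medskip
By Eq.~\ref{value} and Lemma \ref{red},
\[
(1-\delta)\,s(y)\le\sum_{j\in R}c_i^j+\frac{g+1}{\delta}+1.
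\]
Take expectations over $y$, sum over the bidders, and use Eq.~\ref{caps}. The revenue is at most
\[
\frac1{1-\delta}\Big(\frac{k\delta}{p}+nk\delta^2+\frac n\delta+n\Big)=k\delta\,(1+O(n\delta)).
\]
Comparing with Eq.~\ref{bench} and letting $\delta$ tend to $0$ proves Theorem 3. \qed

\section*{Appendix}

Both notes use the following standard bound. If $X$ is a sum of independent indicators and $h\ge1$ is an integer, then $\Pr\{X\ge h\}\le(\E X)^h/h!\le(e\,\E X/h)^h$.

\medskip
\noindent\textbf{Note 1: Proof of Lemma \ref{host}}

Let $G$ contain each possible edge independently with probability $D^{-2}$. A set of $u$ vertices spans at most $u^2/(2D^2)$ edges in expectation. So it spans more than $m^2u+u^2/D$ edges with probability at most $(e/(2D))^{m^2u}\le m^{-m^2u}$. Since $\sum_{u\ge1}N^um^{-m^2u}\to0$ as $m\to\infty$, the graph is sparse with probability $1-o(1)$.

Over the choice of both $G$ and the kept edges, each possible edge is kept independently with probability $D^{-3}$. Split the vertices into $m$ equal parts. Build a clique by choosing from each part in turn a vertex joined by kept edges to all earlier choices. Each step examines new pairs of vertices, so it fails with probability at most
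\[
(1-D^{-3m})^{N/m}\le\exp(-m^{92m-1}).
\]
The whole procedure fails with probability at most $N^{-4}$. By Markov's inequality, with probability at least $1-1/N$ over $G$, the conditional probability of failure is at most $N^{-3}$. Some $G$ therefore has both properties. \qed

\medskip
\noindent\textbf{Note 2: Proof of Lemma \ref{code}}

Write $M=M_c$, and choose all values $f_c(h,\sigma)$ independently and uniformly. The earlier levels have at most $2M/m^3$ slots, and $G$ has at most $N^m$ cliques of size $m$. So there are at most $N^{2M/m^2}$ histories. The number of sets $B$ with $|B|\le m^9M$ is at most $(MN+1)^{m^9M}\le N^{2m^9M}$.

Fix such a $B$ and a history $h$. The number of slots with $(\sigma,f_c(h,\sigma))\in B$ is a sum of independent indicators with mean at most $m^9M/N$. So $h$ matches $B$ with probability at most
\[
(em^{10}/N)^{M/m}\le N^{-M/(2m)}.
\]
These events are independent for different histories. The probability that some $B$ is matched by $m^{11}$ histories is thus at most
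\[
N^{2m^9M}\Big(N^{2M/m^2}\,N^{-M/(2m)}\Big)^{m^{11}}=N^{M(4m^9-m^{10}/2)}<1.
\]
Hence a suitable $f_c$ exists. \qed

\end{document}
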